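# Tensorization of Maximum Information Gain for Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how maximum information gain, the standard complexity measure of kernel bandits, behaves under products of kernels. The known product rule requires one factor to have finite rank, and we remove this requirement in two settings. For two arbitrary kernels, we show that $\gamma_T(k_1\otimes k_2)$ equals $\max_{s}\gamma_s(k_1)\gamma_{T/s}(k_2)$ up to one factor of $\log T$ in each direction, and that both logarithms are necessary. For any number of kernels with unit diagonal, we show that points with independently drawn coordinates collect a $T^{-o(1)}$ fraction of the maximum information gain. The $o(1)$ term depends on neither the kernels nor their number, and the loss cannot be made constant. We also identify the exact growth exponent of infinite products. These theorems need no assumption on eigenvalue decay or eigenfunctions.

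## 1 Introduction

The maximum information gain $\gamma_T$ (Srinivas et al., 2010) is the largest amount of information that $T$ noisy observations can reveal about a Gaussian process. Regret bounds for kernel bandits and online kernel regression are expressed through it. In many applications the kernel is a product. Contextual and multi-task models multiply a task kernel by an arm kernel, and separable models in Bayesian optimization have one factor for each coordinate.

However, the behavior of $\gamma_T$ under products is only partly understood. The rule in common use is due to Krause and Ong (2011): if $k_1$ has rank $r$, then
$$\gamma_T(k_1\otimes k_2)\le r\,\gamma_T(k_2)+r\log T. \tag{1}$$
It gives nothing when both factors have infinite rank. One can instead apply the eigenvalue bound of Vakili et al. (2021), but that bound assumes uniformly bounded eigenfunctions, and its constant can grow exponentially with the number of factors. We therefore ask: *can the maximum information gain of a product be determined from its factors?*

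The obstacle is the maximization over points. Eigenvalues multiply when coordinates are sampled independently, but the best points may couple the coordinates arbitrarily. We show that coupling can help by an unbounded factor. Many factors bring a further difficulty: an argument that loses a constant per factor loses a power of $T$ once there are $\log T$ of them.

Our contributions are as follows.

- For two arbitrary kernels, we determine the gain of the product from the gains of the factors, with optimal logarithmic slack on both sides (Theorem 1). This gives the exact order of $\gamma_T$ for products of Matérn kernels, with or without additional squared-exponential factors (Corollary 1).
- For infinitely many factors, we determine the growth exponent of $\gamma_T$ (Theorem 2). For Gaussian kernels, it is an explicit function of the lengthscales (Corollary 2).
- For any number of unit-diagonal factors, we prove that coupling the coordinates gains at most a factor $\exp(\tilde O(\log^{2/3}T))$ (Theorem 3). This is our main result. An example shows that the gain can be $\tilde\Omega(\sqrt{\log T})$ (Proposition 1).

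All proofs are in the appendix.

## 2 Related Work

**Information Gain of Composite Kernels.** Rule (1) remains in use in recent work, e.g., Li and Laber (2025). Analyses of multi-task and multi-agent bandits bound the gain through the product of the ranks of the task and arm kernel matrices (Deshmukh et al., 2017; Dubey and Pentland, 2020; Du et al., 2023). For Matérn kernels, Iwazaki (2025) avoids the eigenfunction assumption of Vakili et al. (2021). Takemori and Sato (2021) bring greedy bases from approximation theory to kernel bandits. To our knowledge, no two-sided product rule is known for general kernels.

**Product Designs and Tensor Product Problems.** In unregularized finite-dimensional regression, a product of D-optimal designs is D-optimal (Hoel, 1965; Schwabe, 1996). Proposition 1 shows that this fails for information gain, even up to constants. Spectra of product kernels under a *fixed product measure* are well understood (Papageorgiou and Wasilkowski, 1990; Fasshauer et al., 2012; Lifshits et al., 2012), whereas $\gamma_T$ maximizes over all measures. The identity in Theorem 2(a) is known in another language. It is the additivity of a Rényi capacity for pure-state channels (Ogawa and Nagaoka, 1999), and it also follows from the equivalence theory of Kiefer (1974).

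## 3 Maximum Information Gain of Product Kernels

**Kernels.** Let $k(x,x')=\phi(x)^\top\phi(x')$ be a positive semidefinite kernel on an arbitrary set. Unless stated otherwise, kernels are scaled so that $\max_x k(x,x)=1$. A kernel is *unit-diagonal* if $k(x,x)=1$ for all $x$, as every scaled stationary kernel is. The product $k_1\otimes\cdots\otimes k_n$ has value $\prod_j k_j(x_j,x'_j)$ and feature map $\bigotimes_j\phi_j(x_j)$.

**Information Gain.** The information gain of $x_1,\dots,x_T$ is $\frac12\ln\det(I+K)$, where $K=[k(x_s,x_t)]_{s,t\le T}$. Its supremum is $\gamma_T(k)$. We take unit noise variance, since any other fixed value changes $\gamma_T$ by a constant factor.

**Designs.** A design $\mu$ is a finitely supported distribution, with covariance $C_\mu=\mathbb E_{\mu}[\phi\phi^\top]$. We use the design form of the gain (Camilleri et al., 2021; Du et al., 2023),
$$\Gamma_k(t):=\sup_\mu\ \ln\det(I+tC_\mu),\qquad t>0 .$$
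By Lemma 6, $2\gamma_T(k)\le\Gamma_k(T)\le3\gamma_T(k)$, so we state our results for $\Gamma$.

A *product design* has independent coordinates. The best value of such a design is
$$\Gamma^{\rm prod}(T):=\sup_{\mu_1,\dots,\mu_n}\ \sum_{i_1,\dots,i_n}\ln\Big(1+T\prod_{j=1}^n\lambda_{i_j}(C_{\mu_j})\Big), \tag{2}$$
where $\lambda_i$ denotes the $i$-th largest eigenvalue. This quantity involves only spectra of individual factors.

## 4 Products of Two Kernels

### 4.1 Greedy Blocks

We replace the rank in (1) by a decomposition across scales. Following De Marchi et al. (2005), choose $z_1,z_2,\dots$ so that $\phi(z_i)$ is farthest from the span of its predecessors. Let $v_i$ be this squared distance, so that $1=v_1\ge v_2\ge\cdots$, and stop when it reaches zero.

Block $b\ge0$ is the span of the Gram–Schmidt vectors with indices in $[2^b,2^{b+1})$. Its *level* is
$$a_b:=v_{2^b}/2^b .$$
We show that under any coupling with a second factor, block $b$ contributes no more than $2^b$ eigenvalues of size $a_b$ would under independent sampling. The greedy points also certify that $\Gamma_k(1/a_b)\ge2^b\ln2$.

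### 4.2 The Product Rule

Write $\Gamma_j$ for $\Gamma_{k_j}$, and let $M(T):=\sup_{1\le s\le T}\Gamma_1(s)\Gamma_2(T/s)$.

**Theorem 1 (Two-Factor Rule).** *For any kernels $k_1,k_2$ and $T\ge4$,*
$$\frac{M(T)}{\ln(1+T)}\le\Gamma_{k_1\otimes k_2}(T)\le8\sum_{l=0}^{\lfloor\log_2T\rfloor}\Gamma_1(2^l)\,\Gamma_2(T/2^l)\le8(1+\log_2T)\,M(T).$$

**Interpretation.** The two factors split the horizon multiplicatively. Hence polynomial growth exponents combine by taking their maximum.

**Corollary 1.**

(a) *If $\gamma_T(k_1)=\Theta(T^\alpha)$ and $\gamma_T(k_2)=O(T^\beta)$ with $\beta<\alpha$, then $\gamma_T(k_1\otimes k_2)=\Theta(T^\alpha)$.*

(b) *Consider a fixed product of Matérn kernels of smoothness $\nu_j>0$ on $[0,1]^{d_j}$, possibly with additional squared-exponential factors on cubes. Let $\alpha=\max_j d_j/(2\nu_j+d_j)$, and suppose that $r$ factors attain this maximum. Then $\gamma_T=\Theta(T^\alpha\log^{r-1}T)$.*

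**Remark 1.** Neither logarithm in Theorem 1 can be improved. For two constant kernels, the gain of the product is $\ln(1+T)$, while $M(T)=\Theta(\log^2T)$. For two identical Matérn kernels, the gain is $\Theta(T^\alpha\log T)$, while $M(T)=\Theta(T^\alpha)$.

**Remark 2.** These rates can be substituted into existing guarantees, such as the $\tilde O(\sqrt{T\gamma_T\log|\mathcal X|})$ regret of Li and Scarlett (2022) on a finite domain $\mathcal X$. In case (a), multiplying by the smoother kernel changes $\gamma_T$ by only a constant factor, even if that kernel has infinite rank.

## 5 Products of Many Kernels

Iterating Theorem 1 loses $(\log T)^{O(n)}$, which is too much when $n$ grows with $T$. The results in this section are uniform in $n$.

### 5.1 The Growth Exponent

For $p\in(0,1]$, define the *spectral capacity*
$$S_p(k):=\sup_\mu\operatorname{tr}C_\mu^{\,p}\in[1,\infty].$$
It is nonincreasing in $p$, and $S_1(k)=1$.

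**Theorem 2 (Growth Exponent).** *Let $k_1,k_2,\dots$ be arbitrary kernels.*

(a) *For every $n$, $S_p(k_1\otimes\cdots\otimes k_n)=\prod_{j\le n}S_p(k_j)$.*

(b) *For every $n$ and $T$, $\Gamma_{k_1\otimes\cdots\otimes k_n}(T)\le p^{-1}T^p\prod_{j\le n}S_p(k_j)$.*

(c) *With $\gamma_T^\infty:=\sup_n\gamma_T(k_1\otimes\cdots\otimes k_n)$,*
$$\limsup_{T\to\infty}\frac{\ln\gamma_T^\infty}{\ln T}=\inf\Big\{p\in(0,1]:\sum_{j\ge1}\ln S_p(k_j)<\infty\Big\}.$$

**Corollary 2.** *Let $k_j(x,x')=e^{-\theta_j(x-x')^2}$ on $[0,1]$, where the $\theta_j\ge0$ are bounded. The exponent in Theorem 2(c) is the infimum of the $p\in(0,1)$ with $\sum_j\theta_j^p<\infty$. It equals $1$ if there is no such $p$.*

**Remark 3.** Lengthscales $j^\beta$ with $\beta>1/2$ give exponent $1/(2\beta)$. For labels in $[-1,1]$, online kernel regression admits regret $\lambda+\ln\det(I+K/\lambda)$ against the unit ball (Jézéquel et al., 2019, Proposition 1). For these lengthscales, the regret is therefore at most $T^{1/(2\beta+1)+o(1)}$ on every input sequence and in every dimension.

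**Remark 4.** At a given horizon, Theorem 2(b) can be loose by a power of $T$. Take $n$ copies of $1-\delta+\delta xx'$ on $\{\pm1\}$, with $\delta=n^{-2}$ and $T=n^3$. The uniform design is optimal by symmetry and concavity. Its top $n+1$ eigenvalues carry all but $(n\delta)^2$ of the trace, so $\Gamma(T)=O(T^{1/3}\log T)$. In contrast, $\inf_pT^p((1-\delta)^p+\delta^p)^n=T^{1/2-o(1)}$.

### 5.2 Near-Optimality of Independent Coordinates

Our main theorem is accurate at every horizon.

**Theorem 3 (Dimension-Free Tensorization).** *There is a universal constant $c$ such that for every $n$, all unit-diagonal kernels $k_1,\dots,k_n$ and every $T\ge3$,*
$$\Gamma^{\rm prod}(T)\le\Gamma_{k_1\otimes\cdots\otimes k_n}(T)\le\exp\!\big(c\,(\ln T)^{2/3}(\ln\ln T)^{1/3}\big)\,\Gamma^{\rm prod}(T).$$

**Interpretation.** Formula (2) gives $\gamma_T$ up to $T^{o(1)}$, even if the kernels and their number vary with $T$. By Lemma 6, an i.i.d. sample from a suitable product design attains this value in expectation.

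The proof splits each feature space into a *head* of high-level blocks and a *tail* of low-level blocks. Many heads can matter at once, so we treat them with the lossless identity in Theorem 2(a) and a change of measure. Only $o(\log T/\log\log T)$ tails can occur in a product of levels above $1/T$, so we can afford a polylogarithmic loss for each. The two parts call for different designs, and a random partition of the factors reconciles them.

Some loss is necessary even for two factors.

**Proposition 1.** *There is a unit-diagonal kernel $k$ with $\Gamma_k(T)=\Theta(\sqrt T)$ for which the product $k\otimes k$ satisfies*
$$\Omega\big(\sqrt{T\log T}\big)\le\Gamma_{k\otimes k}(T)\le O\big(\sqrt{T\log T\log\log T}\big),\qquad\Gamma^{\rm prod}(T)=O\big(\sqrt T\log\log T\big).$$

**Remark 5.** The Matérn-$\frac12$ kernel on $[0,1]$ also has gain $\Theta(\sqrt T)$, but its tensor square has gain $\Theta(\sqrt T\log T)$. Thus the orders of $\gamma_T(k_1)$ and $\gamma_T(k_2)$ do not determine the exact order of $\gamma_T(k_1\otimes k_2)$.

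## 6 Conclusion

We gave a product rule for maximum information gain that holds for any two kernels and has optimal logarithmic slack. For any number of unit-diagonal factors, we showed that independent coordinates are optimal up to $T^{o(1)}$. We do not know whether the loss in Theorem 3 can be made polylogarithmic, or whether that theorem holds for kernels with nonconstant diagonal.

# Appendix

Every design lies in a product of finite sets, and $\Gamma$, $\Gamma^{\rm prod}$ and $S_p$ are suprema over such sets. In the proofs of Theorems 1, 2(a) and 3, we may therefore assume that each domain is finite and contains a point of unit norm. We take each feature space to be the span of its features. The standard facts (F1)–(F4) are listed in Appendix C.

## A Proofs for the Two-Factor Setting

### A.1 Proof of Theorem 1

Let $g(x)$ be either $\ln(1+x)$ or $\min(1,x)$, and put $\Psi_k(t):=\sup_\mu\operatorname{tr}g(tC_\mu)$.

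**Lemma 1 (Block Averaging).** *Let $k,k'$ have diagonals at most $1$. Suppose that the feature space of $k$ is an orthogonal sum of blocks with projections $P_b$, where $\operatorname{rank}P_b\le r_b$ and $\|P_b\phi(x)\|^2\le w_b$ for all $x$. Then*
$$\Psi_{k\otimes k'}(t)\le\sum_b r_b\,\Psi_{k'}(tw_b/r_b).$$
*The $b$-th term is at most $tw_b$, whatever $r_b$ is.*

*Proof.* Fix a joint design $\mu$ with second marginal $\mu'$. Let $O=\bigoplus_bO_b$ consist of independent Haar orthogonal matrices on the blocks. With $d_b=\operatorname{rank}P_b$,
$$\mathbb E\,(O\otimes I)C_\mu(O\otimes I)^\top=\sum_b\frac{P_b}{d_b}\otimes\mathbb E_\mu\big[\|P_b\phi\|^2\phi'\phi'^\top\big]\preceq\sum_b\frac{w_b}{d_b}P_b\otimes C_{\mu'} .$$
By (F1), $\operatorname{tr}g(tC_\mu)\le\sum_bd_b\operatorname{tr}g(tw_bC_{\mu'}/d_b)$. Finally, $r\,g(x/r)$ is nondecreasing in $r$ and is at most $x$. ∎

**Lemma 2 (Greedy Blocks).** *Let $b$ be a nonempty block and $N=2^b$.*

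(i) *The projection of any $\phi(x)$ onto blocks $b,b+1,\dots$ has squared norm at most $Na_b$. Also, $a_0=1$ and $a_{b+1}\le a_b/2$.*

(ii) *$\Gamma_k(t)\ge N\ln(1+ta_b)$.*

(iii) *Let $b\ge1$, let $Q$ project onto $\phi(z_1)^\perp$, and let $\mu$ be uniform on $z_2,\dots,z_N$. Then $\ln\det(I+tQC_\mu Q)\ge\frac N2\ln(1+ta_b)$.*

*Proof.* Part (i) follows from the greedy choice. The Gram matrix $G$ of $z_1,\dots,z_N$ has determinant $v_1\cdots v_N\ge v_N^N$. Minkowski's determinant inequality gives
$$\det(I+tG/N)^{1/N}\ge1+tv_N/N,$$
which proves (ii). For (iii), apply the same argument to the $N-1\ge N/2$ vectors $Q\phi(z_2),\dots,Q\phi(z_N)$, whose Gram determinant is $v_2\cdots v_N$. ∎

*Proof of Theorem 1.* For $x,y\in[0,T]$, we have
$$\ln(1+xy)\ge\frac{\ln(1+x)\ln(1+y)}{\ln(1+T)}.$$
If $y\ge1$, this follows from $\ln(1+xy)\ge\ln(1+x)$, and the case $x\ge1$ is symmetric. Otherwise, $\ln(1+xy)\ge xy\ln2$ and $\ln2\ge1/\ln5$. Summing over $x=s\lambda_i(C_{\mu_1})$ and $y=(T/s)\lambda_{i'}(C_{\mu_2})$ proves the lower bound.

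For the upper bound, apply Lemma 1 to the greedy blocks of $k_1$, after merging all blocks of level below $1/T$.

Consider a block with $a_b\ge1/T$, and let $l=\lfloor\log_2(1/a_b)\rfloor$. Different blocks give different $l$ by Lemma 2(i). By Lemma 2(ii) and $\Gamma_1(2t)\le2\Gamma_1(t)$, this block contributes at most
$$2^b\,\Gamma_2(Ta_b)\le\frac{\Gamma_1(1/a_b)}{\ln2}\,\Gamma_2(Ta_b)\le\frac2{\ln2}\,\Gamma_1(2^l)\Gamma_2(T/2^l).$$

If the merged block starts at $b$, it contributes at most $2^bTa_b\le\Gamma_1(T)/\ln2$, again by Lemma 2(ii). For $l=\lfloor\log_2T\rfloor$, we have $\Gamma_1(T)\le2\Gamma_1(2^l)$ and $\Gamma_2(T/2^l)\ge\ln2$. The theorem follows from $2/\ln2+2/\ln^22<8$. ∎

### A.2 Proof of Corollary 1

(a) The sum in Theorem 1 is $O(\sum_l2^{l\alpha}(T/2^l)^\beta)=O(T^\alpha)$. Fixing the second coordinate at a point of unit norm gives the lower bound.

(b) We use two published facts about a Matérn kernel on a cube, with $\alpha_j=d_j/(2\nu_j+d_j)$.

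- The greedy distances satisfy $v_i=O(i^{1-1/\alpha_j})$ (Santin and Haasdonk, 2017).
- The eigenvalues under the uniform measure are $\Theta(i^{-1/\alpha_j})$ (Widom, 1963).

Apply Lemma 1 with $k'\equiv1$, merging the blocks beyond a cutoff that tends to infinity. The first fact gives $\Gamma_j(t)\le\sum_b2^b\ln(1+ta_b)=O(t^{\alpha_j})$. Squared-exponential factors have polylogarithmic gain (Srinivas et al., 2010).

Start from a factor with exponent $\alpha$, and add the others one at a time using Theorem 1. A factor with exponent $\alpha$ costs one logarithm, and any other factor costs a constant. This proves the upper bound.

For the lower bound, use increasingly fine uniform grids on the $r$ roughest factors and fix the other coordinates. By the second fact, every index tuple with $i_1\cdots i_r\le T^\alpha$ contributes $\Omega(1)$ to (2). There are $\Theta(T^\alpha\log^{r-1}T)$ such tuples. ∎

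## B Proofs for the Many-Factor Setting

### B.1 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* (a) The case $p=1$ is immediate. For $p<1$, let $C_j$ be a covariance attaining $S_p(k_j)$. It is nonsingular. Otherwise, mixing in the uniform design with a small weight $\epsilon$ would gain $\Omega(\epsilon^p)$ and lose only $O(\epsilon)$. First-order optimality gives
$$\phi_j(x)^\top C_j^{p-1}\phi_j(x)\le\operatorname{tr}C_j^p\quad\text{for all }x .$$
Multiplying these inequalities shows that $C=\bigotimes_jC_j$ satisfies the same condition on the product domain. By concavity, every joint design $\mu$ satisfies
$$\operatorname{tr}C_\mu^p\le\operatorname{tr}C^p+p\operatorname{tr}\big(C^{p-1}(C_\mu-C)\big)\le\operatorname{tr}C^p=\prod_jS_p(k_j).$$
The product design with covariance $C$ attains equality.

(b) Use (a) and $\ln(1+x)\le x^p/p$.

(c) Part (b) gives "$\le$". For the converse, let $\alpha$ be the left side, and suppose that $\alpha<\alpha'<p<1$. Uniformly in $n$, the gain of the $n$-fold product is $O(\min(t,t^{\alpha'}))$. Summing the identity
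$$x^p=\frac{p\sin(\pi p)}\pi\int_0^\infty\ln(1+tx)\,t^{-p-1}\,dt$$
over the eigenvalues of a design bounds $S_p(k_1\otimes\cdots\otimes k_n)$ uniformly in $n$. By (a), $\sum_j\ln S_p(k_j)<\infty$. If $\alpha=1$, there is nothing to prove. ∎

*Proof of Corollary 2.* Fix $p<1$. The kernel with parameter $\theta$ has features $e^{-\theta x^2}\sqrt{(2\theta)^i/i!}\,x^i$ for $i\ge0$. Since $\operatorname{tr}C^p\le\sum_iC_{ii}^p$,
$$S_p\le1+\sum_{i\ge1}\big((2\theta)^i/i!\big)^p=1+O(\theta^p).$$
The uniform design on $\{0,1\}$ has eigenvalues $1-\lambda$ and $\lambda=(1-e^{-\theta})/2\le1/2$. Hence $S_p\ge1-\lambda+\lambda^p\ge1+(1-2^{p-1})\lambda^p$. Thus $\ln S_p=\Theta(\theta^p)$ for bounded $\theta$, and Theorem 2(c) applies. ∎

### B.2 Proof of Theorem 3

Only the second inequality needs proof. Since $\Gamma(T)\le T$ and $\Gamma^{\rm prod}(T)\ge1$, we may assume that $T$ exceeds a universal constant. Set
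$$L=\ln T,\qquad\ell=\lceil L^{1/3}(\ln L)^{2/3}\rceil,\qquad m=\lceil L/\ell\rceil,\qquad B=\lceil\log_2T\rceil .$$

For a multiset $A\subset[0,1]$, let
$$D(A,t):=\sum_{a\in A}\min(1,ta).$$
For a matrix, $D$ is applied to its eigenvalues. We write $A\otimes A'$ for the multiset of pairwise products. Let $\Pi$ be the largest value of $D(C_\mu,T)$ over product designs. By (F3), it suffices to bound $D(C_\mu,T)$ in terms of $\Pi$ for every joint design $\mu$.

**Nearly orthogonal products.** Run the greedy construction in each factor. Let $q_j=v_{j,2}$, with $q_j=0$ if $k_j$ has rank one. The uniform design on the first two greedy points has top eigenvalue
$$\tfrac12\big(1+\sqrt{1-q_j}\big)\le e^{-q_j/4}.$$
If $\sum_jq_j\ge4L$, the product of these designs has trace $1$ and all eigenvalues at most $1/T$. Then $\Pi=T\ge D(C_\mu,T)$ for every $\mu$, and we are done. From now on, assume
$$\sum_jq_j<4L. \tag{3}$$

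**Heads and tails.** In each factor, merge the blocks $B,B+1,\dots$ into block $B$, keeping the level $a_{j,B}\le1/T$. The *head* consists of the blocks of level at least $e^{-\ell}$, and the *tail* consists of the others. Let $k_j^{\rm h}$ be the kernel of the features projected onto the head. Its maximum diagonal is $1$, because the head contains $\phi_j(z_{j,1})$.

Each head has dimension below $2e^\ell$. It has dimension above one only if $q_j\ge2e^{-\ell}$. By (3), the heads of dimension above one therefore have total dimension at most
$$4Le^{2\ell}. \tag{4}$$

Let $A_j$ be the multiset containing $2^b$ copies of $a_{j,b}$ for each tail block $b$. For $E\subseteq[n]$, let $A_E=\bigotimes_{j\in E}A_j$, with $A_\emptyset=\{1\}$. With $\mathcal P=\{1/\ell,2/\ell,\dots,1\}$, define for $J\subseteq[n]$
$$F_J(s):=\min_{p\in\mathcal P}\ s^p\prod_{j\in J}S_p(k_j^{\rm h}),\qquad U:=\sum_{|E|\le m}\ \sum_{a\in A_E}F_{E^c}(Ta).$$
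Note that $F_J(s)\le s$, with equality for $s\le1$. Also, $F_J$ is nondecreasing and $F_J(2s)\le2F_J(s)$.

We show that $U$ bounds every joint design, and then that a product design nearly attains $U$.

**Lemma 3 (Joint Designs).** *Every design $\mu$ satisfies $D(C_\mu,T)\le U$.*

*Proof.* Let $W_E$ be the tensor product of the tails for $j\in E$ and the heads for $j\notin E$. Decompose the feature space into the spaces $W_E$ with $|E|<m$ and their joint orthogonal complement $W_*$. By (F2), it suffices to add up $D$ over the compressions of $C_\mu$ to these spaces.

Consider $W_E$. Since $\min(1,x)\le x^p$, Theorem 2(a) shows that every design for $\bigotimes_{j\notin E}k_j^{\rm h}$ has $D(\cdot,s)\le F_{E^c}(s)$. Apply Lemma 1 with this kernel as $k'$, and with the product of the tails in $E$ as $k$.

A block of $k$ is a choice of one tail block $b_j$ for each $j\in E$. Put $N=\prod_j2^{b_j}$ and $a=\prod_ja_{j,b_j}$. This block accounts for $N$ copies of $a$ in $A_E$, and features have squared norm at most $Na$ in it.

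- If all $b_j<B$, the block has dimension at most $N$ and contributes at most $NF_{E^c}(Ta)$.
- Otherwise $a\le1/T$, and the block contributes at most $TNa=NF_{E^c}(Ta)$.

Now consider $W_*$. Let $\delta_j\le\sum_{a\in A_j}a$ be the squared norm of the tail part of $\phi_j(x_j)$. The squared norm of $\bigotimes_j\phi_j(x_j)$ in $W_*$ equals the probability that at least $m$ of $n$ independent events with probabilities $\delta_j$ occur. By a union bound, it is at most $\sum_{|E|=m}\sum_{a\in A_E}a$.

For $|E|=m$, every $a\in A_E$ is at most $e^{-\ell m}\le1/T$, so $Ta=F_{E^c}(Ta)$. Since $D(C,T)\le T\operatorname{tr}C$, the terms of $U$ with $|E|=m$ cover $W_*$. ∎

**Lemma 4 (Head Designs).** *Let $K_1=\exp(8\sqrt{\ell L}+2L/\ell+1)$. For every $J\subseteq[n]$ and $s\in[1,T]$, some product design on $J$ has head covariances $C_j$ with $D(\bigotimes_{j\in J}C_j,s)\ge F_J(s)/K_1$.*

*Proof.* Let $\sigma=\ln s$. For $p\in[1/\ell,1]$ and head covariances $(C_j)_{j\in J}$, consider
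$$\exp\big(p\sigma-8\sqrt{\ell Lp}\big)\prod_{j\in J}\operatorname{tr}C_j^p .$$
This function is continuous, log-convex in $p$ and log-concave in $(C_j)$. By (F4), it has a saddle point, which minimizes over $p$ and maximizes over $(C_j)$. Fix one.

At this point, $\operatorname{tr}C_j^p=S_p(k_j^{\rm h})\ge1$ for every $j$. Rounding $p$ up to $\mathcal P$ shows that
$$V:=s^p\prod_{j\in J}\operatorname{tr}C_j^p\ge e^{-L/\ell}F_J(s). \tag{5}$$

Independently for each $j$, draw an eigenvalue $\lambda$ of $C_j$ with probability $\lambda^p/\operatorname{tr}C_j^p$, and set $Y_j=\ln(1/\lambda)\ge0$. Let $Y=\sum_jY_j$ and $h=\mathbb EY$. Then
$$D\Big(\bigotimes_jC_j,s\Big)=V\cdot\mathbb E\exp\big(-p(\sigma-Y)_+-(1-p)(Y-\sigma)_+\big). \tag{6}$$

Put $\Delta=4\sqrt{\ell L/p}$. The logarithmic derivative of the saddle function in $p$ is $\sigma-\Delta-h$. Hence
$$h\le\sigma-\Delta\ \text{ if }p<1,\qquad h\ge\sigma-\Delta\ \text{ if }p>1/\ell. \tag{7}$$

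Next we bound the variance of $Y$. One-dimensional heads have $Y_j=0$. In any other head, an eigenvalue $e^{-y}$ is drawn with probability at most $e^{-py}$. For $y>3\ell/p$, we have $y^2e^{-py}\le9\ell^4e^{-3\ell}$. By (4), for large $T$,
$$\operatorname{Var}Y\le\sum_j\mathbb EY_j^2\le\frac{3\ell}p\,h+36L\ell^4e^{-\ell}\le\frac{3\ell}p\,h+1. \tag{8}$$

*Case $p<1$.* Here $h\le L$, so $\operatorname{Var}Y\le\Delta^2/4$. By Chebyshev's inequality, $|Y-h|\le\Delta$ with probability at least $3/4$. On this event, $Y\le\sigma$ by (7). If $p>1/\ell$, then $p(\sigma-Y)\le2p\Delta\le8\sqrt{\ell L}$. If $p=1/\ell$, then $p(\sigma-Y)\le L/\ell$. So the expectation in (6) is at least $\frac34\exp(-8\sqrt{\ell L}-L/\ell)$.

*Case $p=1$.* Let $\sigma'=\sigma-\Delta$, so that $\sigma'\le h$. If $\sigma'\le0$, then $(\sigma'-Y)_+=0$. Otherwise $(\sigma'-Y)_+\le(\sigma'/h)|Y-h|$, whose mean is at most $\sqrt{3\ell L+1}$ by (8). In both cases $\mathbb E(\sigma-Y)_+\le6\sqrt{\ell L}$. By Jensen's inequality, the expectation in (6) is at least $\exp(-6\sqrt{\ell L})$.

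Combining either case with (5) proves the lemma. ∎

**Lemma 5 (Tail Designs).** *Let $\eta=1/(8L)$ and $K_2=48L(1+L)B$. Each factor has a design $\pi_j$ whose top eigenvalue is at least $1-\eta q_j$, and whose multiset $\Lambda_j$ of remaining eigenvalues satisfies*
$$D(A_j,t)\le K_2\,D(\Lambda_j,t)\qquad\text{for all }0<t\le T .$$

*Proof.* We drop the index $j$. If the kernel has rank one, take a point mass. Otherwise, let $\bar\mu$ be the average of the designs in Lemma 2(iii) over the nonempty blocks $1\le b\le B$. Let $u=\phi(z_1)$ and $C'=QC_{\bar\mu}Q$. Concavity of $D$, Lemma 2(iii) and (F3) give
$$D(C',t)\ge\frac1{3(1+L)B}\sum_{b\ge1}2^b\min(1,ta_b)\ge\frac{D(A,t)}{3(1+L)B}. \tag{9}$$

Let $\pi$ be the mixture of the point mass at $z_1$, with weight $1-\eta$, and of $\bar\mu$, with weight $\eta$. The unit diagonal gives $(u^\top\phi(x))^2\ge1-q$ for all $x$. Hence $u^\top C_\pi u\ge1-\eta q$.

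Since $Q\phi=\phi-(u^\top\phi)u$,
$$uu^\top+C'\preceq3uu^\top+2C_{\bar\mu}\preceq(2/\eta)\,C_\pi .$$
The eigenvalues of the left side are $1$, followed by those of $C'$ on $u^\perp$. Therefore $\lambda_{i+1}(C_\pi)\ge(\eta/2)\lambda_i(C')$, and so $D(\Lambda,t)\ge(\eta/2)D(C',t)$. Combining this with (9) proves the lemma. ∎

*Proof of Theorem 3.* We first fix a set $R\subseteq[n]$, and use tail designs on $R$ and head designs on $R^c$.

**Designs for a fixed partition.** For $l=1,\dots,\lfloor\log_2T\rfloor$, take the design on $R^c$ that Lemma 4 gives for $s=2^l$. For $l=0$, take the point mass at $(z_{j,1})_{j\in R^c}$. Let $H_l$ be the spectrum of the head covariance of design $l$. Then
$$F_{R^c}(s)\le2K_1\sum_lD(H_l,s)\qquad\text{for all }0<s\le T. \tag{10}$$
For $s<2$, the term $l=0$ suffices. For larger $s$, round $s$ down to a power of two.

Combine design $l$ with the designs $\pi_j$ for $j\in R$. The result is a product design. On $R^c$, its eigenvalues dominate $H_l$ by (F2). On $R$, group its eigenvalues by the set $E\subseteq R$ of factors that contribute a non-top eigenvalue. By (3), the top eigenvalues of the other factors in $R$ multiply to at least $1-\eta\sum_jq_j\ge1/2$. Thus
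$$\Pi\ge\frac12\sum_{E\subseteq R}D\Big(H_l\otimes\bigotimes_{j\in E}\Lambda_j,\ T\Big).$$

For any multiset $Z\subset[0,1]$, we have $D(A\otimes Z,T)=\sum_{z\in Z}D(A,Tz)$. So Lemma 5 lets us replace each $\Lambda_j$ by $A_j$, one at a time, at a cost of $K_2$ each. Keep only the sets with $|E|\le m$, sum over $l$, and apply (10). This gives
$$4(B+1)K_1K_2^m\,\Pi\ \ge\sum_{E\subseteq R,\ |E|\le m}\ \sum_{a\in A_E}F_{R^c}(Ta). \tag{11}$$

**A random partition.** As in color-coding (Alon et al., 1995), we now choose $R$ at random. Include each $j$ independently with probability $\rho=1/(2\ell L)$.

Fix $E$ with $|E|\le m$. The event $E\subseteq R$ has probability at least $\rho^m$. Independently of this event, Markov's inequality and a union bound over $\mathcal P$ show that with probability at least $1/2$,
$$\sum_{j\in R\setminus E}\ln S_p(k_j^{\rm h})\le\frac1L\sum_{j\notin E}\ln S_p(k_j^{\rm h})\qquad\text{for all }p\in\mathcal P .$$
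Suppose that both events hold. For $1\le s\le T$, we have $F_{E^c}(s)\le T$, and therefore
$$\ln F_{R^c}(s)\ge(1-1/L)\ln F_{E^c}(s)\ge\ln F_{E^c}(s)-1 .$$
For $s<1$, both functions equal $s$. Taking expectations in (11) yields
$$U\le8e\,(B+1)\,K_1\,(K_2/\rho)^m\,\Pi .$$

By Lemma 3 and (F3), $\Gamma_{k_1\otimes\cdots\otimes k_n}(T)\le(1+L)U$ and $\Pi\le\Gamma^{\rm prod}(T)/\ln2$. The logarithm of the total loss is
$$O\big(\sqrt{\ell L}+(L/\ell)\ln L\big)=O\big(L^{2/3}(\ln L)^{1/3}\big).\qquad∎$$

### B.3 Proof of Proposition 1

On the positive integers, let $\phi(1)=e_1$, and let $\phi(i)=\sqrt{1-1/i}\,e_1+i^{-1/2}e_i$ for $i\ge2$. Let $I_b$ be the set of integers in $[2^b,2^{b+1})$, and let $W_b=\operatorname{span}\{e_i:i\in I_b\}$. Write $L=\ln T$.

**One factor.** Lemma 1 gives $\Gamma_k(T)\le\sum_b2^b\ln(1+T4^{-b})=O(\sqrt T)$. For a matching lower bound, take the uniform design on $2\le i\le\sqrt T$ and compress it to $e_1^\perp$. This leaves $\Omega(\sqrt T)$ eigenvalues of size at least $1/T$.

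**A coupled design.** Take the uniform design on the $N=\Theta(x\ln x)$ pairs $i,i'\ge2$ with $ii'\le x$, where $x=\sqrt{T/L}$. Its compression to $e_1^\perp\otimes e_1^\perp$ is diagonal, with $N$ entries of size at least $1/(xN)=\Omega(1/T)$. Hence $\Gamma_{k\otimes k}(T)=\Omega(\sqrt{TL})$.

**Upper bounds.** Fix a design $\mu$, and apply (F2) to the spaces $W_b\otimes W_{b'}$. The terms with $b=0$ or $b'=0$ sum to $O(\sqrt T)$. For $b,b'\ge1$, put $r=b+b'$ and $\mu_{bb'}=\mu(I_b\times I_{b'})$. By concavity, the corresponding term is at most
$$2^r\ln(1+T4^{-r}\mu_{bb'})\le\min\big\{T2^{-r}\mu_{bb'},\ \sqrt{T\mu_{bb'}},\ 2^r\ln(1+T)\big\}.$$

By the first and third bounds, the terms with $2^r\ge\sqrt T$ or $2^r\le\sqrt T/L^2$ sum to $O(\sqrt T)$. There remain $O(\ln L)$ values of $r$, each with $O(L)$ pairs. By the second bound and Cauchy–Schwarz, they contribute $O(\sqrt{TL\ln L})$.

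If $\mu=\mu_1\otimes\mu_2$, Cauchy–Schwarz gives $\sum_{b+b'=r}\sqrt{\mu_1(I_b)\mu_2(I_{b'})}\le1$ for each $r$. The remaining terms then contribute only $O(\sqrt T\ln L)$. ∎

## C Technical Tools

Let $g$ be continuous, concave and nondecreasing on $[0,\infty)$, with $g(0)=0$. All matrices below are positive semidefinite.

- **(F1)** The map $C\mapsto\operatorname{tr}g(C)$ is concave, monotone and invariant under orthogonal conjugation.
- **(F2)** For an orthogonal projection $P$, we have $\lambda_i(PCP)\le\lambda_i(C)$. For orthogonal projections with $\sum_bP_b=I$, we have $\operatorname{tr}g(C)\le\sum_b\operatorname{tr}g(P_bCP_b)$. The latter follows from (F1) by conjugating with independent random signs on the blocks.
- **(F3)** For $T\ge1$ and $0\le x\le T$, we have $(\ln2)\min(1,x)\le\ln(1+x)\le(1+\ln T)\min(1,x)$.
- **(F4)** A continuous function on a product of two compact convex sets has a saddle point if it is quasi-convex in the minimizing variable and quasi-concave in the maximizing variable (Sion, 1958).

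**Lemma 6 (Designs and Samples).** *The expected information gain of $T$ i.i.d. draws from a design $\mu$ is at least $\frac13\ln\det(I+TC_\mu)$. Moreover, $2\gamma_T(k)\le\Gamma_k(T)\le3\gamma_T(k)$.*

*Proof.* Let $\phi_1,\dots,\phi_T$ be the sampled features, and let $\Sigma_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. By the matrix determinant lemma, (F3) and operator convexity of the inverse,
$$\mathbb E\ln\det\Sigma_T=\sum_{t=0}^{T-1}\mathbb E\ln\big(1+\phi_{t+1}^\top\Sigma_t^{-1}\phi_{t+1}\big)\ge\ln2\sum_{t=0}^{T-1}\operatorname{tr}\big(C_\mu(I+tC_\mu)^{-1}\big).$$
The summand is nonincreasing in $t$, so the last sum is at least its integral over $[0,T]$, which equals $\ln\det(I+TC_\mu)$. Since $(\ln2)/2>1/3$, this proves the first claim and $\Gamma_k(T)\le3\gamma_T(k)$. Taking $\mu$ to be the empirical distribution of $T$ points gives $2\gamma_T(k)\le\Gamma_k(T)$. ∎
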